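\documentclass[onecolumn,11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\xs}{\mathbf{x}^*}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Convergence for Zero-point Attracting Projection
via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-point Attracting Projection with the $\ell_1$ penalty ($\ell_1$-ZAP) is an iterative method
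for sparse recovery. Wang, Gu, and Chen proved that, if the $\ell_1$ minimizer is unique, each
iteration lowers the squared error by a fixed amount until the error is of the order of the
step-size. The difficulty is to show that the $\ell_1$ norm grows linearly away from the minimizer.
In this paper, that growth is obtained from one application of the triangle inequality, after the
norm has been minimized on one sphere. No directional derivative, splitting along the support,
separation of near and far points, or linear programming theory is needed. The theorem follows with
its original constants and without its bound on the iterate. Furthermore, the lemma behind the
companion theorem for noisy measurements is shown to be false in general, and that theorem is
proved with a suitably defined constant.
\end{abstract}

\section{Introduction}

\subsection{Overview of Sparse Recovery and the Analysis of ZAP}

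Compressive sensing seeks a sparse vector in $\mathbb{R}^N$ from measurements $\by=\bA\bx$, where
$\bA$ is an $M\times N$ matrix with $M<N$. A standard approach is to solve
\begin{equation}\label{P1}
\min_{\bx}\|\bx\|_1\quad\text{subject to }\bA\bx=\by, \tag{$P_1$}
\end{equation}
or, when the measurements carry noise of level $\varepsilon>0$,
\begin{equation}\label{P2}
\min_{\bx}\|\bx\|_1\quad\text{subject to }\|\by-\bA\bx\|_2\le\varepsilon. \tag{$P_2$}
\end{equation}

Zero-point Attracting Projection (ZAP) was introduced by Jin, Gu, and Mei~\cite{JGM}. Its $\ell_1$
version is the projected subgradient method~\cite{Shor,Polyak} for (\ref{P1}) with a constant
step-size. The main theorem of Wang, Gu, and Chen~\cite[Theorem~4]{WGC} describes its convergence
when (\ref{P1}) has a unique solution $\xs$. It rests on the existence of $t>0$ such that
\begin{equation}\label{sharp}
\|\bx\|_1-\|\xs\|_1\ge t\|\bx-\xs\|_2
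\end{equation}
for all solutions of $\bA\bx=\by$ within a given distance $M_0$ of $\xs$~\cite[Lemma~1]{WGC}.

Inequality (\ref{sharp}) is called sharpness in optimization~\cite{Polyak} and strong uniqueness in
approximation theory~\cite{KP}. The earlier proofs known to us fall into three categories.

Polyhedral proofs rewrite (\ref{P1}) as a linear program and invoke the sharpness of solvable linear
programs, due to Mangasarian and Meyer~\cite{MM}; see also Burke and Ferris~\cite{BF}. The
difficulty then lies in the quoted theorem.

Derivative proofs show that the directional derivative of the norm at $\xs$ is positive on the unit
sphere of $\ker\bA$. In effect, this is how \cite{WGC} treats points near $\xs$, while a second
compactness argument treats the remaining points. Convexity can replace the second argument and
remove $M_0$; see~\cite{Polyak} and Fadili, Nghia, and Tran~\cite[Lemmas~2.4 and~2.5]{FNT}. This
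gives the shortest earlier self-contained proof that we know.

Null space proofs, such as those of Chen and Gu~\cite[Lemma~3]{CG} and of Roulet, Boumal, and
d'Aspremont~\cite[Proposition~1.2]{RBA}, give explicit constants. However, they assume the null
space property, which is stronger than the uniqueness of $\xs$.

Once sharpness is available, the analysis of the iteration is classical. Later studies of constant
step-sizes, including~\cite{DDMP} and the recent work of Dwork et al.~\cite[Section~4]{Dwork}, take
sharpness as a hypothesis.

\subsection{Our Work}

The purpose of this paper is a simpler proof of \cite[Theorem~4]{WGC} under uniqueness alone. The
idea is to move the negative term in $\bx=\xs+c(\bz-\xs)$ to the other side,
\[
\xs+c\bz=\bx+c\xs .
\]
If $\bz$ is close to $\xs$ and $c\ge0$, nothing cancels on the left, so the $\ell_1$ norms add. On
the right the triangle inequality applies. This transfers a lower bound from one small sphere to the
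whole solution space, inside and outside the sphere at once.

Two ingredients are kept from~\cite{WGC}: compactness of a sphere, and the fact that a small
perturbation does not reverse the signs of $\xs$. The final expansion of the squared error is the
usual one for subgradient methods~\cite{Shor,Polyak,WGC}. Our contribution is the one-line transfer
above. We have not seen it used for this purpose, although so elementary a step may have been
noticed before. A secondary contribution is a correction to the noisy analysis of~\cite{WGC}.

Section~2 fixes the notation. Section~3 gives the main result and compares the proofs. Section~4
treats noisy measurements, and Section~5 concludes.

\section{Preliminaries}

As in~\cite{WGC}, the real matrix $\bA$ has full row rank and $M<N$. The orthogonal projection onto
$\ker\bA$ is
\[
\bP=\bI-\bA\T(\bA\bA\T)^{-1}\bA .
\]
For a step-size $\gamma>0$, the recursion of $\ell_1$-ZAP is
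\begin{equation}\label{zap}
\bx_{n+1}=\bx_n-\gamma\bP\sgn(\bx_n),
\end{equation}
where $\sgn$ acts entrywise and $\sgn(0)=0$. The algorithm starts in the solution space
$\{\bx\mid\bA\bx=\by\}$ and stays there, because $\bA\bP=\mathbf{0}$. We write
\[
L=\max_{\bx\in\mathbb{R}^N}\|\bP\sgn(\bx)\|_2 .
\]
This is a maximum of finitely many numbers, and it is positive since $\bP\ne\mathbf{0}$.

\section{Convergence in Non-Noisy Scenario}

The growth inequality is proved in Subsection~3.1 and the convergence theorem is stated in
Subsection~3.2. The remaining subsections discuss signal recovery, the constant $t$, and the
relation to earlier proofs.

\subsection{Lemma}

\begin{lemma}\label{lem:main}
Let $\xs$ be the unique solution of (\ref{P1}), and let $r$ be the smallest magnitude of a nonzero
entry of $\xs$ (with $r=1$ if $\xs=\mathbf{0}$). Define
\[
\mathcal{Z}=\{\bz\mid\bA\bz=\by,\ \|\bz-\xs\|_2=r\},\qquad
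t^*=\min_{\bz\in\mathcal{Z}}\frac{\|\bz\|_1-\|\xs\|_1}{r}.
\]
Then $t^*>0$, and $\|\bx\|_1-\|\xs\|_1\ge t^*\|\bx-\xs\|_2$ whenever $\bA\bx=\by$.
\end{lemma}

\begin{proof}
The sphere $\mathcal{Z}$ is nonempty, compact, and misses $\xs$, so uniqueness gives $t^*>0$. Write
$\bx=\xs+c(\bz-\xs)$ with $\bz\in\mathcal{Z}$ and $c=\|\bx-\xs\|_2/r$. By the choice of $r$, one has
$z_kx_k^*\ge0$ for every $k$. Therefore
\begin{equation}\label{key}
\|\xs\|_1+c\|\bz\|_1=\|\xs+c\bz\|_1=\|\bx+c\xs\|_1\le\|\bx\|_1+c\|\xs\|_1 ,
\end{equation}
and so $\|\bx\|_1-\|\xs\|_1\ge c(\|\bz\|_1-\|\xs\|_1)\ge crt^*=t^*\|\bx-\xs\|_2$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Wang, Gu, and Chen]\label{thm:main}
Let $\xs$ be the unique solution of (\ref{P1}). For $0<t\le t^*$ and $\mu>1$, put
\begin{equation}\label{Kd}
K=\frac{\mu L^2}{2t},\qquad d=(\mu-1)L^2 .
\end{equation}
If $\bA\bx_n=\by$ and $\|\bx_n-\xs\|_2\ge K\gamma$, then the next iterate of (\ref{zap}) satisfies
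\[
\|\bx_{n+1}-\xs\|_2^2\le\|\bx_n-\xs\|_2^2-d\gamma^2 .
\]
\end{theorem}

The proof consists of the two displays in Appendix~A.

The formulas (\ref{Kd}) are those of \cite[Theorem~4]{WGC}, and the hypothesis
$\|\bx_n-\xs\|_2\le M_0$ made there is not needed. Subsection~3.4 confirms that the range
$0<t\le t^*$ contains every constant allowed in~\cite{WGC}.

\subsection{Signal Recovery by $\ell_1$-ZAP}

Iterating Theorem~\ref{thm:main} bounds the error of all late iterates.

\begin{corollary}\label{cor}
With $\xs$, $K$, and $d$ as in Theorem~\ref{thm:main}, let $\bA\bx_0=\by$ and
$n_0=\lceil\|\bx_0-\xs\|_2^2/(d\gamma^2)\rceil$. Then $\|\bx_n-\xs\|_2\le(K+L)\gamma$ for all
$n\ge n_0$.
\end{corollary}

\begin{proof}
Some iterate with $n\le n_0$ has error below $K\gamma$, since otherwise Theorem~\ref{thm:main} gives
$0<\|\bx_{n_0}-\xs\|_2^2\le\|\bx_0-\xs\|_2^2-n_0d\gamma^2\le0$. In each later step, an error below
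$K\gamma$ grows by at most $L\gamma$, and any other error decreases.
\end{proof}

Since $K$ and $L$ do not depend on $\gamma$, any accuracy is reached with a small enough step-size.
In particular, an $S$-sparse signal is recovered in this sense if the restricted isometry constant
of $\bA$ satisfies $\delta_{2S}<\sqrt2-1$, because the signal is then the unique solution of
(\ref{P1})~\cite{Candes}. A finer analysis of the limiting radius under sharpness is given
in~\cite[Theorem~11]{Dwork}.

\subsection{Constant $t$}

Nothing is lost in the constant by using Lemma~\ref{lem:main}.

\begin{theorem}\label{thm:best}
Let $\xs$ be the unique solution of (\ref{P1}). For every $M_0>0$, the largest $t$ such that
(\ref{sharp}) holds on $\{\bx\mid\bA\bx=\by,\ \|\bx-\xs\|_2\le M_0\}$ is $t^*$.
\end{theorem}

See Appendix~B for the proof. Thus the best constant in \cite[Lemma~1]{WGC} is independent of $M_0$,
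and Theorem~\ref{thm:main} contains \cite[Theorem~4]{WGC} at full strength.

\subsection{Discussions on Earlier Proofs}

Let $\mathcal{I}$ be the support of $\xs$. In its shortest form, the derivative proof of
(\ref{sharp}) has four steps.
\begin{enumerate}
\item Split the coordinates along $\mathcal{I}$ and introduce
$G(\bu)=\sum_{k\in\mathcal{I}}u_k\sgn(x_k^*)+\sum_{k\notin\mathcal{I}}|u_k|$.
\item Verify that $\|\xs+a\bu\|_1-\|\xs\|_1=aG(\bu)$ for small $a>0$.
\item Use uniqueness and compactness to bound $G$ away from zero on the unit sphere of $\ker\bA$.
\item Use convexity to extend the lower bound to large $a$.
\end{enumerate}
Lemma~\ref{lem:main} keeps the third step and applies it to the norm itself. The other three are
replaced by the single line (\ref{key}), which does not distinguish $c\le1$ from $c>1$.

The null space proofs also use the triangle inequality, but they bound the gap
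$\|\xs+\bh\|_1-\|\xs\|_1$ from below by $\|\bh_{\mathcal{I}^{\rm c}}\|_1-\|\bh_{\mathcal{I}}\|_1$.
This discards the signs of $\xs$ and does not suffice under uniqueness alone. For example, let
$\ker\bA$ be spanned by $\bh=(1,-1,1)\T$ and let $\xs=(1,1,0)\T$. Then $\|\xs+a\bh\|_1\ge2+|a|$ for
all real $a$, so $\xs$ is the unique minimizer, whereas that lower bound equals $-1$.

\section{Convergence in Noisy Scenario}

This section concerns the companion result \cite[Theorem~7]{WGC} and is not needed for
Theorem~\ref{thm:main}. Subsection~4.1 replaces the lemma on which that result was based, and
Subsection~4.2 recovers its conclusion.

\subsection{A Counterexample and a Lemma}

Lemma~3 of~\cite{WGC} asserts the analogue of (\ref{sharp}) for the feasible points of (\ref{P2})
within distance $M_0$ of its unique solution $\xb$. This fails in general. Take
\[
\bA=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad\by=(2,2)\T,\qquad
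\varepsilon=\sqrt2,\qquad\xb=(1,1,0)\T .
\]
The point $\bx=\xb+\bh$ is feasible exactly when $h_1^2+h_2^2\le2(h_1+h_2)$. Its first two entries
are then at least $2-\sqrt2>0$, so
\[
\|\bx\|_1-\|\xb\|_1=h_1+h_2+|h_3|\ge\tfrac12(h_1^2+h_2^2)+|h_3| .
\]
Hence $\xb$ is the unique solution. On the circle $h_1^2+h_2^2=2(h_1+h_2)$, $h_3=0$, which passes
through $\bh=\mathbf{0}$, the gap equals $\frac12\|\bh\|_2^2$. No $t>0$ is therefore possible, for
any $M_0$.

The convergence theorem, however, needs linear growth only outside a ball. Let $\lambda$ be the
largest eigenvalue of $(\bA\bA\T)^{-1}$, and put $\rho=2\varepsilon\sqrt{\lambda}$.

\begin{lemma}\label{lem:noisy}
Let $\xb$ be the unique solution of (\ref{P2}), and define
\[
\mathcal{Z}_\varepsilon=\{\bz\mid\|\by-\bA\bz\|_2\le\varepsilon,\ \|\bz-\xb\|_2=\rho\},\qquad
t_\varepsilon=\min_{\bz\in\mathcal{Z}_\varepsilon}\frac{\|\bz\|_1-\|\xb\|_1}{\rho}.
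\]
Then $0<t_\varepsilon\le\sqrt N$, and $\|\bx\|_1-\|\xb\|_1\ge t_\varepsilon\|\bx-\xb\|_2$ for every
feasible $\bx$ with $\|\bx-\xb\|_2\ge\rho$.
\end{lemma}

\begin{proof}
The set $\mathcal{Z}_\varepsilon$ is compact, misses $\xb$, and is nonempty since
$\ker\bA\ne\{\mathbf{0}\}$. Thus $t_\varepsilon>0$. The upper bound follows from
$\|\bz\|_1-\|\xb\|_1\le\sqrt N\|\bz-\xb\|_2$. With $a=\rho/\|\bx-\xb\|_2\le1$, the point
$\bz=(1-a)\xb+a\bx$ lies in $\mathcal{Z}_\varepsilon$, because the feasible set is convex. Hence
$\rho t_\varepsilon\le\|\bz\|_1-\|\xb\|_1\le a(\|\bx\|_1-\|\xb\|_1)$, and division by $a$ finishes
the proof.
\end{proof}

\subsection{Main Result in Noisy Scenario}

\begin{theorem}\label{thm:noisy}
Let $\xb$ be the unique solution of (\ref{P2}). For $0<t\le t_\varepsilon$ and $\mu>1$, define $K$
and $d$ by (\ref{Kd}), and put $C=2\sqrt{N\lambda}/t$. If $\|\by-\bA\bx_n\|_2\le\varepsilon$ and
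$\|\bx_n-\xb\|_2\ge K\gamma+C\varepsilon$, then the next iterate of (\ref{zap}) satisfies
\[
\|\bx_{n+1}-\xb\|_2^2\le\|\bx_n-\xb\|_2^2-d\gamma^2 .
\]
\end{theorem}

The proof is given in Appendix~C.

Theorem~\ref{thm:noisy} contains \cite[Theorem~7]{WGC} whenever the constant $t$ postulated there
exists. Indeed, such a $t$ is at most $\sqrt N$, so the hypotheses of that theorem force
$M_0\ge C\varepsilon\ge\rho$. The postulated inequality then holds on $\mathcal{Z}_\varepsilon$,
which gives $t\le t_\varepsilon$.

As in~\cite{WGC}, the constant $t$ may depend on $\varepsilon$, and so may $K$ and $C$. Constants
independent of the noise are obtained under the null space property in~\cite{CG}.

\section{Conclusion}

The convergence theorem for $\ell_1$-ZAP follows from a minimum on one sphere, one triangle
inequality, and the expansion of a square. The argument assumes only that the minimizer is unique,
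yields the best growth constant, and applies at any distance from the solution. With noisy
measurements, linear growth can fail near the minimizer, but it holds outside a ball of radius
$2\varepsilon\sqrt\lambda$, which is enough for the decrease of the error.

\begin{appendices}

\section{The Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\bh=\bx_n-\xs$ and $\bs=\sgn(\bx_n)$. Since $\bP\bh=\bh$ and $|s_k|\le1$ for all $k$,
Lemma~\ref{lem:main} gives
\[
\bh\T\bP\bs=\bx_n\T\bs-(\xs)\T\bs\ge\|\bx_n\|_1-\|\xs\|_1\ge t\|\bh\|_2\ge tK\gamma .
\]
The next error is $\bh-\gamma\bP\bs$, and $2tK=\mu L^2$. Hence
\begin{equation}\label{square}
\|\bh-\gamma\bP\bs\|_2^2\le\|\bh\|_2^2-2tK\gamma^2+L^2\gamma^2=\|\bh\|_2^2-d\gamma^2 ,
\end{equation}
as required.
\end{proof}

\section{The Proof of Theorem~\ref{thm:best}}

\begin{proof}
The value $t^*$ is admissible by Lemma~\ref{lem:main}. Conversely, let $t$ be admissible. Choose
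$\bz\in\mathcal{Z}$ attaining $t^*$, and put $c=\min\{1,M_0/r\}$. The point $\bx=(1-c)\xs+c\bz$ lies
in the solution space at distance $cr\le M_0$ from $\xs$, so
\[
crt\le\|\bx\|_1-\|\xs\|_1\le c(\|\bz\|_1-\|\xs\|_1)=crt^* .\qedhere
\]
\end{proof}

\section{The Proof of Theorem~\ref{thm:noisy}}

\begin{proof}
We follow the estimate of \cite[Appendix~F]{WGC}, with Lemma~\ref{lem:noisy} supplying the growth.
Put $\bh=\bx_n-\xb$ and $\bs=\sgn(\bx_n)$. Both $\bx_n$ and $\xb$ are feasible, so
$\|\bA\bh\|_2\le2\varepsilon$ and
\[
\|(\bI-\bP)\bh\|_2^2=(\bA\bh)\T(\bA\bA\T)^{-1}\bA\bh\le4\varepsilon^2\lambda=\rho^2 .
\]
Moreover, $\|\bh\|_2\ge C\varepsilon=\rho\sqrt N/t\ge\rho$, so Lemma~\ref{lem:noisy} gives
$\bh\T\bs\ge\|\bx_n\|_1-\|\xb\|_1\ge t\|\bh\|_2$. Since $\|\bs\|_2\le\sqrt N$, the Cauchy--Schwarz
inequality yields
\[
\bh\T\bP\bs\ge\bh\T\bs-\rho\sqrt N\ge t(\|\bh\|_2-C\varepsilon)\ge tK\gamma .
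\]
Now (\ref{square}) applies without change.
\end{proof}

\end{appendices}

\end{document}
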